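# Stochastic Gradient Methods: Variance Can Overfit and Bias Can Stabilize

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order stochastic gradient descent (SGD) and SGD with random-$k$ sparsification follow unbiased estimates of the gradient of a convex function, with a second moment inflated by a factor $\omega$. We show that this extra variance alone can cause overfitting. We construct smooth convex problems with $n$ examples on which both methods reach optimization error $\widetilde O(1/\sqrt n)$ and have constant excess risk, while SGD with the same step size and horizon has excess risk $\widetilde O(1/\sqrt n)$. More generally, when $\omega$ exceeds a fixed polynomial in $n$, we determine the worst-case excess risk up to logarithmic factors. For step size $\eta\le1/\omega$ and $\omega n\le T\le\omega n^2$ iterations, it is $\min\{1,\,1/(\eta T)+\eta\sqrt{\omega T}\}$. The cause is that the size of the noise depends on the data. We then show that a biased estimator, which rounds the finite difference to one bit, removes the effect. It satisfies a dimension-free uniform stability bound $O(\eta T/n)$ on every convex Lipschitz loss. In dimension $d$, it attains excess risk $\widetilde O(1/\sqrt n)$ after $dn$ iterations, where the unbiased two-point method needs about $dn^2$.

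## 1 Introduction

Many training algorithms replace the gradient by a random substitute that is cheaper to compute or to transmit. Two standard examples are the following.

- **Zeroth-order SGD** multiplies a random direction by a finite difference of the loss along it (Duchi et al., 2015; Nesterov and Spokoiny, 2017; Shamir, 2017). It is used for black-box problems and for fine-tuning language models (Malladi et al., 2023). The estimate is unbiased for a smoothed convex surrogate of the loss.
- **Random-$k$ SGD** keeps $k$ random coordinates of the gradient and rescales them to remove the bias. It is a basic way to save communication (Wangni et al., 2018).

Both substitutes inflate the second moment by a factor $\omega$, which can be as large as the dimension. For $G$-Lipschitz convex losses on a ball of radius $D$, the step size $\eta=D/(G\sqrt{\omega T})$ gives optimization error $O(GD\sqrt{\omega/T})$. Reaching the statistical precision $GD/\sqrt n$ therefore takes $T=\omega n$ iterations. Each example is then used many times, so generalization needs its own argument.

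Zeng and Lei (2026) gave such an argument within a general stability framework. For Zeroth-order SGD on $L$-smooth losses with batch size one, they obtain the optimal rate under the condition $\omega L^2\eta^2T\lesssim1$. At the step size above, this means $L\lesssim G/D$. SGD with exact gradients is stable under the far weaker condition $L\le2/\eta$ (Hardt et al., 2016).

One might expect this difference to be an artifact of the analysis. The mean update is nonexpansive, and the extra noise points in random directions. Moreover, the bounds of Zeng and Lei (2026) are much more sensitive to bias than to variance. This leads to the question we study: *can the variance of an unbiased gradient estimator destroy the generalization of SGD, and if so, can this be prevented at the same cost per iteration?*

We answer yes to both parts. Our contributions are as follows.

- We prove that Zeroth-order SGD and Random-$k$ SGD can overfit smooth convex problems whose smoothness satisfies $\eta L\ll1$. The excess risk can be constant while the optimization error is $\widetilde O(1/\sqrt n)$.
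- We determine their worst-case excess risk on convex Lipschitz losses up to logarithms, for large $\omega$ and $\omega n\le T\le\omega n^2$. With the best step size it is of order $(\omega/T)^{1/4}$, whereas the optimization rate is $(\omega/T)^{1/2}$.
- We prove that one-bit rounding makes Zeroth-order SGD uniformly stable on all convex Lipschitz losses. The result involves neither the dimension nor a condition on $\eta^2T$, and it yields excess risk $\widetilde O(1/\sqrt n)$ from $2dn$ function values.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 states the main results, which Section 5 applies to specific parameter choices. Sections 6 and 7 contain the proofs, and Section 8 concludes.

## 2 Related Work

**Algorithmic stability.** Uniform stability controls the generalization gap (Bousquet and Elisseeff, 2002). For SGD on convex losses it is of order $\eta T/n$ in the smooth case (Hardt et al., 2016). A term $\eta\sqrt T$ appears in the nonsmooth case (Bassily et al., 2020). Stability bounds for zeroth-order methods were given by Nikolakakis et al. (2022), Liu et al. (2024) and Zeng and Lei (2026), and Zeng et al. (2026) studied biased methods for minimax problems. Shin and Park (2026) showed that stochastic rounding of the parameters can make the generalization error grow with the dimension.

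**Overfitting in convex problems.** Empirical risk minimizers can overfit (Shalev-Shwartz et al., 2010; Feldman, 2016). So can gradient descent and multi-pass SGD (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024; Vansover-Hager et al., 2025). These algorithmic lower bounds have order $\eta\sqrt T$ and use gradients that change abruptly within one step. At the step size $\eta=1/\sqrt{\omega T}$, this order is only $\omega^{-1/2}$.

We borrow two devices from this literature. One is to record the sample in the iterate. The other is Feldman's loss indexed by a code for the unseen examples, in the form used by Burla and Livni (2026). The new part of our construction is the way the iterate is driven to the codeword.

**One-bit updates.** Choosing the sign of a Gaussian vector with a tilted coin is the classical construction of skew-normal laws (Azzalini, 1985). It underlies the Barker proposal (Livingstone and Zanella, 2022) and was recently used for optimization with one-point feedback (arXiv:2612.49284). Our contribution here is the stability analysis.

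## 3 Background

### 3.1 Problem Setup

Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $\mathbb P$. Throughout, $f(\cdot;z)$ is convex and $G$-Lipschitz on $\mathbb R^d$, and $f(0;z)$ is integrable. We call $(f,\mathbb P)$ a *problem*. Write

$$F(w)=\mathbb E_z f(w;z),\qquad F_S(w)=\frac1n\sum_{j=1}^nf(w;z_j).$$

Let $\mathcal W$ be the Euclidean ball of radius $D$ about the origin, and let $w^*$ minimize $F$ on $\mathcal W$. For an output $w$, the *excess risk* is $F(w)-F(w^*)$. Its expectation is the sum of the expected *generalization gap* $F(w)-F_S(w)$ and the expected *optimization error* $F_S(w)-F_S(w^*)$.

A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides powers of $\log n$. We set $B=\lceil\log_2(64n)\rceil$.

### 3.2 Algorithmic Stability

An algorithm $\mathcal A$ is *$\varepsilon$-uniformly stable* if $\mathbb E_{\mathcal A}[f(\mathcal A(S);z)-f(\mathcal A(S');z)]\le\varepsilon$ for all $z$ and all $S,S'$ differing in one example. Its expected generalization gap is then at most $\varepsilon$ (Hardt et al., 2016, Theorem 2.2). The definition involves only the laws of the two outputs, so the two runs may be coupled in any way.

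### 3.3 Stochastic Gradient Methods

All methods start at $w_0=0$, iterate

$$w_{t+1}=\mathrm{Proj}_{\mathcal W}(w_t-\eta g_t),$$

and return $\bar w=\frac1T\sum_{t<T}w_t$. Examples are sampled uniformly from $S$ with replacement. We write $\mathbb E_t$ for expectation given $S$ and the past.

For $\mu>0$, define the finite difference and the surrogate loss

$$s(w,u;z)=\frac{f(w+\mu u;z)-f(w-\mu u;z)}{2\mu},\qquad \tilde f(w;z)=\mathbb E_uf(w+\mu u;z),$$

where $u\sim\mathcal N(0,I_d)$. The surrogate is convex and $G$-Lipschitz. It satisfies $f\le\tilde f\le f+G\mu\sqrt d$ and $\mathbb E_u[su]=\nabla\tilde f$ (Nesterov and Spokoiny, 2017). Let $\widetilde F_S$ be its empirical risk. Since $s$ is odd and $G$-Lipschitz in $u$, the Gaussian Poincaré and concentration inequalities give

$$\mathbb E_us^2\le G^2,\qquad \Pr\{|s|>x\}\le2e^{-x^2/(2G^2)}.\tag{3.1}$$

**Definition 3.1 (Unbiased methods).**

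- *Zeroth-order SGD* samples $m$ examples and $K$ independent Gaussian directions for each. It lets $g_t$ be the average of the $mK$ vectors $s(w_t,u;z)u$. We set $\omega=d/(mK)$.
- *Random-$k$ SGD* samples one example $z$, keeps $k$ uniformly chosen distinct coordinates of a subgradient $\nabla f(w_t;z)$, and multiplies them by $\omega=d/k$. For this method we set $\mu=0$ and $\tilde f=f$.

**Definition 3.2 (One-bit Zeroth-order SGD).** Let $\tau=2G\sqrt{\log(2n)}$, and let $\mathrm{clip}$ denote projection onto $[-\tau,\tau]$. Sample an example $z$, a Gaussian direction $u$ and a threshold $\vartheta$ uniform on $[-2\tau,2\tau]$. Set

$$g_t=2\tau\,\mathrm{sign}\big(\mathrm{clip}(s(w_t,u;z))-\vartheta\big)\,u.$$

## 4 Main Results

### 4.1 Unbiased Estimators

Our main theorem is a lower bound. The parameter $N$ is the number of bits about the sample that the algorithm is made to encode.

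**Theorem 4.1 (Overfitting).** *There are universal constants $n_0$ and $c>0$ with the following property. Consider either method of Definition 3.1, with*

$$n\ge n_0,\qquad\omega\ge n^{300},\qquad0<\eta\le D/(\omega G).\tag{4.1}$$

*Let $N\in[n^{3/4},n]$ be an integer such that*

$$10\,\omega NB^{10}\le T\le\omega n^2,\qquad\mu\sqrt d\le\min\Big\{\frac{\eta GT}{NB^9},\frac D{\sqrt N}\Big\}.\tag{4.2}$$

*Then there is a problem with an $L$-smooth loss, where $\eta L\le n^{18}/\omega$, on which the following holds with probability at least $0.9$. No projection is ever active, and both $w=\bar w$ and $w=w_T$ satisfy*

$$\min\big\{F(w)-F(0),\;F(w)-F_S(w)\big\}\ge c\,\frac Nn\min\Big\{GD,\;\frac{\eta G^2\sqrt{\omega T}}{B^6}\Big\}.$$

Training therefore makes the model worse than its initialization. The same conclusion holds for the unprojected methods. Note that $\eta L$ and $L^2\eta^2T$ are both vanishingly small on this problem.

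The next theorem shows that the lower bound is essentially sharp. Let $\mathcal R$ be the supremum of $\mathbb E[F(\bar w)]-F(w^*)$ over all problems.

**Theorem 4.2 (Worst-case excess risk).** *Consider either method of Definition 3.1. Assume (4.1), $\omega n\le T\le\omega n^2$ and $\mu\sqrt d\le\min\{\eta GT/n,\,D/\sqrt n\}$. Then*

$$\frac{\mathcal R_0}{\log^{16}n}\lesssim\mathcal R\lesssim\mathcal R_0,\qquad\text{where}\quad\mathcal R_0=\min\Big\{GD,\;\frac{D^2}{\eta T}+\eta G^2\sqrt{\omega T}\Big\}.$$

The upper bound follows the arguments of Bassily et al. (2020) and Zeng and Lei (2026, Theorem 4.1). The new statement is that its variance term is attained.

**Remark 4.3 (Mechanism).** In our construction, the noise is negligible along each direction that matters for the test error. Its squared norm, however, adds up over a high-dimensional block $y$, at a rate proportional to the mean squared norm of the per-example gradients.

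A convex loss can vary that rate while keeping its *mean* gradient almost unchanged. The scalar $\|y\|^2$ can thus be made to follow a schedule that depends on $S$ in a highly unstable way. We use the schedule to spell out binary addresses. A convex decoder reads each address and raises the corresponding coordinate, until the iterate reaches a point that is bad for the unseen examples.

**Remark 4.4 (Scope).** The results are asymptotic, and we have not optimized the exponents $300$ and $16$. Some overparameterization is necessary, since empirical minimizers have excess risk $\widetilde O(d/n+1/\sqrt n)$ (Carmon et al., 2024). As in the lower bounds cited in Section 2, the hard problem depends on the parameters of the algorithm.

### 4.2 A Biased Estimator

Remark 4.3 suggests making the length of each step independent of the data, which is what Definition 3.2 does. Let $L_\mu=2G/\mu$. If the loss is $L$-smooth, one may instead take $L_\mu=\min\{L,2G/\mu\}$.

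**Theorem 4.5 (Stability and excess risk).** *Let $d,n,T$ be arbitrary and let $\eta L_\mu\le2/9$. Then One-bit Zeroth-order SGD is $12\eta G^2T/n$-uniformly stable, and*

$$\mathbb E[F(\bar w)]-F(w^*)\le\frac{D^2}{2\eta T}+2\eta\tau^2d+\frac{12\eta G^2T}n+G\mu\sqrt d+\frac{2GD}n.$$

**Remark 4.6.** The stability bound has the same order as that of SGD on smooth losses. Earlier analyses of zeroth-order methods give the two runs the same direction $u$, which costs a factor $\|u\|^2\approx d$. We couple the laws of the two steps by optimal transport instead.

## 5 Applications

Table 1 compares the resulting guarantees.

**Table 1.** Excess risk for $G=D=m=1$, with logarithms and smoothing terms omitted.

| Method | Reference | Convex loss | Excess risk | $T$ for rate $n^{-1/2}$ |
|---|---|---|---|---|
| Zeroth-order | Zeng and Lei (2026) | $O(1)$-smooth | $\frac1{\eta T}+\eta\omega+\frac{\eta T}n$ | $\omega n$ |
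| Zeroth-order, Random-$k$ | Theorem 4.2 | Lipschitz | $\frac1{\eta T}+\eta\sqrt{\omega T}$ (tight) | $\omega n^2$ |
| One-bit | Theorem 4.5 | Lipschitz | $\frac1{\eta T}+\eta d+\frac{\eta T}n$ | $dn$ |

### 5.1 Zeroth-order SGD

We first consider the two-point method, $m=K=1$. Part (a) below is its standard tuning, and part (b) changes that tuning by logarithmic factors.

**Corollary 5.1 (Separation).** *Let $n$ be large, $d\ge n^{300}$ and $\mu=D/\sqrt{dn}$. For each of the following choices there is a smooth problem on which the two-point method has the stated expected excess risk.*

*(a) For $T=dn$ and $\eta=D/(G\sqrt{dT})$, it is $\gtrsim GD/\log^{16}n$.*

*(b) For $T=10dnB^{10}$ and $\eta=DB^6/(G\sqrt{dT})$, it is $\gtrsim GD$.*

*In both cases its expected optimization error is $\widetilde O(GD/\sqrt n)$. On the same problem and with the same parameters, SGD and One-bit Zeroth-order SGD have expected excess risk $\widetilde O(GD/\sqrt n)$.*

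**Corollary 5.2 (One-bit rate).** *For all $d$ and $n$, take $T=dn$, $\mu=D/\sqrt{dn}$ and $\eta=D/(9\tau d\sqrt n)$. On every problem, One-bit Zeroth-order SGD satisfies*

$$\mathbb E[F(\bar w)]-F(w^*)\lesssim GD\sqrt{\log(2n)/n}.$$

Up to the logarithm, this is the rate $\sqrt{d/T}$ that is optimal for two-point feedback with a fresh example at every step (Duchi et al., 2015). Here each example is used $d$ times on average.

### 5.2 Tuned Step Sizes and Random-$k$ SGD

A smaller step size reduces the overfitting of the unbiased methods, but it does not restore their optimization rate.

**Corollary 5.3.** *Fix $n,\omega,T$ as in Theorem 4.2. The infimum of $\mathcal R$ over the values of $\eta$ and $\mu$ allowed there is $GD(\omega/T)^{1/4}$, up to logarithmic factors.*

Within this range, the rate $GD/\sqrt n$ requires $T\approx\omega n^2$. For Random-$k$ SGD this means transmitting about $dn^2$ coordinates, although $dn$ coordinates suffice for the same optimization error. Random-$k$ sparsification is one of the cases left open by Zeng and Lei (2026).

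## 6 Proofs on the Lower Bound

In this section $n$ exceeds a large universal constant, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in the other parameters. For a vector $v$ and an index set $A$, write $v(A)=\sum_{j\in A}v_j$.

### 6.1 The Hard Problem

**Normalization.** Put

$$P=10NB^8,\quad\alpha=\frac PT,\quad\Gamma=\frac1{\sqrt{\alpha\omega}},\quad\epsilon=\frac1{4B},\quad\lambda=n^{-14},\quad\Lambda=n^{17},\quad\iota=n^{-18}.$$

By (4.2), we have $P\le n^2$, $B\le\Gamma\le n$ and $\alpha\le1/\omega$. Also put

$$\hat G=10\Gamma\sqrt B,\quad\hat D=\frac{10\sqrt N}B,\quad M=\max\Big\{\hat G,\frac{\eta G\hat D}{2\alpha D}\Big\},\quad R=\frac{\eta G}{2\alpha M}.$$

Then $R\hat D\le D$, and $M\le n^3$ by (4.1). We will construct a $2M$-Lipschitz loss $\hat f$ and set

$$f(w;z)=\frac{GR}{2M}\hat f(w/R;z).\tag{6.1}$$

This loss is $G$-Lipschitz. After division by $R$, the iterates on $f$ are the iterates on $\hat f$ with step size $\alpha$, smoothing parameter $\hat\mu=\mu/R$ and domain radius at least $\hat D$. Since

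$$R\Gamma=\min\Big\{\frac{\eta GT}{200NB^{17/2}},\frac{D\Gamma B}{10\sqrt N}\Big\},$$

condition (4.2) gives $\hat\mu\sqrt d\le\Gamma$. We work with these normalized iterates until the last step of the proof. Step $t$ is said to occur at *time* $\alpha t\in[0,P]$.

**Data.** An example is a pair $z=(i,\zeta)$. The index $i$ takes each value in $[N]$ with probability $1/(100n)$ and is otherwise $0$. The sign $\zeta\in\{\pm1\}$ is uniform and independent of $i$.

Let $U\subseteq[N]$ be the set of indices missing from $S$. Let $\bar\zeta$ and $\bar e$ be the sample means of $\zeta$ and of the basis vector $e_i\in\mathbb R^{N+1}$. By the Markov and Chebyshev inequalities, with probability at least $0.97$,

$$|U|\ge N/2,\qquad|\bar\zeta|\le10/\sqrt n.\tag{6.2}$$

**Code and addresses.** There are sets $V_Q\subseteq[64N]$, one for each $Q\subseteq[N]$, such that

$$|V_Q|=N,\qquad|V_Q\cap V_{Q'}|\le N/2\quad(Q\ne Q').$$

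To see this, let each set pick one random element from each of $N$ blocks of size $64$. A given pair violates the condition with probability at most $2^N64^{-N/2}=4^{-N}$, and there are fewer than $4^N$ pairs.

Since $64N\le2^B\le\binom{2B}B$, we can assign to the elements $j\in[64N]$ distinct *addresses* $A_j\subseteq[2B]$, each of size $B$.

**Schedule.** Divide $[0,\infty)$ into *phases* of length $B^8$. Divide each phase into *rounds* of length $B^3$, and each round into $B$ *slots* of length $B^2$.

Given $Q\subseteq[N]$, assign the phases cyclically to the $N$ elements of $V_Q$. In every round of a phase assigned to $j$, label the $B$ slots by the $B$ elements of $A_j$. Let $l(\sigma,Q)\in[2B]$ be the label at time $\sigma$.

We next define a function that reads the schedule from a vector $\xi\in\mathbb R^{N+1}$. If $c=\sum_{i=0}^N\xi_i$ lies in $(0,1)$, put

$$\sigma(\xi)=\frac{\alpha\log(1-c)}{\log(1-1/T)},\qquad Q(\xi)=\Big\{i\in[N]:\xi_i<\frac c{2n}\Big\},$$

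and let $b_0(\xi)=2\sqrt{l(\sigma(\xi),Q(\xi))}$. Otherwise let $b_0(\xi)=0$.

Let $b$ be the convolution of $b_0$ with a product of copies of a fixed smooth density, rescaled to be supported on $[-n^{-4},n^{-4}]$. The first and second partial derivatives of $b$ are $O(\sqrt Bn^4)$ and $O(\sqrt Bn^8)$. Hence

$$0\le b\le\sqrt{8B},\qquad\|\nabla b\|\le n^5,\qquad\|\nabla^2b\|_{\rm op}\le n^{10}.\tag{6.3}$$

**Coordinates.** Write $w=(y,\theta)$ in an orthonormal basis, where

$$\theta=(a,\xi,q,x)\in\mathbb R\times\mathbb R^{N+1}\times\mathbb R^{2B}\times\mathbb R^{64N}.$$

The vector $\theta$ has dimension $p\le70n$. Its basis vectors are the normalized indicators of $p$ disjoint blocks of $\lfloor d/p\rfloor$ standard coordinates. If $\Pi$ denotes the projection onto their span, then in standard coordinates

$$\|\Pi v\|_\infty\le\sqrt{2p/d}\,\|\Pi v\|.\tag{6.4}$$

**Loss.** For $r\in\mathbb R$, let $\Phi(r,\theta;z)=r+\Phi_1+\Phi_2+\Phi_3$, where

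$$\begin{aligned}
\Phi_1&=\frac\Lambda2a^2-\Gamma\zeta\lambda\sin(a/\lambda)\,b(\xi)+\frac1{2P}\|\xi-e_i\|^2,\\
\Phi_2&=B^{-5}\Big(\frac12\|q\|^2+\log\sum_{l=1}^{2B}\exp\big(B(2lr-l^2)-q_l\big)\Big),\\
\Phi_3&=\frac{B^{-8}}n\log\Big(1+\sum_{j=1}^{64N}\exp\big(n(q(A_j)-1+\epsilon-x_j)\big)\Big).
\end{aligned}$$

The term $\Phi_1$ records the sample and sets the variance. The term $\Phi_2$ stores recent values of $r$ in $q$. The term $\Phi_3$ raises $x_j$ when $q$ matches the address $A_j$.

Let $\pi_l$ and $\pi'_j$ be the softmax weights of the exponentials in $\Phi_2$ and $\Phi_3$, so that $\sum_l\pi_l=1$ and $\sum_j\pi'_j\le1$. Then

$$\begin{aligned}
\partial_r\Phi&=1+2B^{-4}\textstyle\sum_ll\pi_l\in[1,1+4B^{-3}],\\
\partial_a\Phi&=\Lambda a-\Gamma\zeta\cos(a/\lambda)b(\xi),\\
\nabla_\xi\Phi&=(\xi-e_i)/P-\Gamma\zeta\lambda\sin(a/\lambda)\nabla b(\xi),\\
\nabla_q\Phi&=B^{-5}(q-\pi)+B^{-8}\textstyle\sum_j\pi'_j\mathbf 1_{A_j},\\
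\nabla_x\Phi&=-B^{-8}\pi'.
\end{aligned}\tag{6.5}$$

Let $H_\kappa$ be the Huber function, equal to $t^2/2$ for $0\le t\le\kappa$ and to $\kappa t-\kappa^2/2$ for $t>\kappa$. Define

$$\begin{aligned}
\phi(w;z)&=\Phi\big(H_{3\Gamma}(\|y\|)-\hat\mu^2(d-p)/2,\;\theta;z\big),\\
\bar\phi(w;z)&=\inf_{w'}\big\{\phi(w';z)+\hat G\|w-w'\|\big\}.
\end{aligned}$$

Finally, let $\chi=0.1\epsilon\sqrt N$ and

$$\mathcal K_i=\{x:x(V_Q)\le0.7\epsilon N\text{ for all }Q\ni i\},\qquad\psi(x;i)=\frac{H_\chi(\mathrm{dist}(x,\mathcal K_i))}\chi.$$

In particular, $\psi(\cdot;0)=0$. The loss is $\hat f=\bar\phi+M\psi$. It does not depend on $S$.

For the analysis, let $\Theta$ be the convex set of all $\theta$ satisfying

$$|a|\le\frac\Gamma\Lambda,\quad\|\xi\|\le2,\quad\|q\|\le2,\quad\max_j|x_j|\le2\epsilon,\quad x(V_Q)\le0.6\epsilon N\ \ (Q\ne U).$$

Let $\Omega=\{w:\|y\|^2\le8B,\ \theta\in\Theta\}$. This set contains $0$ and lies in the ball of radius $\hat D$.

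**Lemma 6.1.** *The functions $\Phi$ and $\hat f$ are convex and $n^{18}$-smooth, and $\hat f$ is $2M$-Lipschitz. If $\mathrm{dist}(\theta,\Theta)\le\iota$, then for all $r$, $y$ and $z$:*

*(a) $|\partial_a\Phi|\le\Gamma(2+\sqrt{8B})$, and $\|\nabla_\xi\Phi\|$, $\|\nabla_q\Phi\|$ and $\|\nabla_x\Phi\|_1$ are at most $1$;*

*(b) $\bar\phi$ and $\phi$ have the same value and gradient at $w$;*

*(c) $\psi(\cdot;i)$ and its gradient vanish at $x$ for every $i\notin U$.*

**Proof.** By (6.3), the diagonal blocks of $\nabla^2\Phi_1$ are at least $\Lambda/2$ and $I/(2P)$. The off-diagonal block has norm at most $n^6$. Since $\Lambda/(4P)\ge n^{12}$, the function $\Phi_1$ is convex. It is also $O(\Lambda)$-smooth.

The functions $\Phi_2$ and $\Phi_3$ are built from a quadratic and log-sum-exps of affine functions. They are convex, with smoothness $O(1)$ and $O(n)$ respectively.

The map $y\mapsto H_{3\Gamma}(\|y\|)$ is convex, $1$-smooth and $3\Gamma$-Lipschitz. Since $\Phi$ increases in $r$, and $r$ enters only through $r+\Phi_2$, the function $\phi$ is convex and $O(\Lambda)$-smooth.

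Part (a) follows from (6.3) and (6.5). Together with $\|\nabla_y\phi\|\le6\Gamma$, it gives $\|\nabla\phi\|\le\hat G$ at the points in question. The infimal convolution $\bar\phi$ is convex and $\hat G$-Lipschitz, and agrees with $\phi$ to first order wherever $\|\nabla\phi\|\le\hat G$. This proves (b). It is as smooth as $\phi$, because its conjugate is the strongly convex conjugate of $\phi$ restricted to a ball.

The function $\psi$ is a Moreau envelope of $\mathrm{dist}(\cdot,\mathcal K_i)$. It is therefore convex, $1$-Lipschitz and $1/\chi$-smooth, which gives the claims about $\hat f$.

If $i\notin U$, then every $Q\ni i$ differs from $U$. So $x$ lies in the interior of $\mathcal K_i$, which proves (c). ∎

### 6.2 Analysis of the Trajectory

Fix a sample satisfying (6.2). For $w\in\Omega$, define

$$v(w;z)=\nabla_w\big[\Phi(\|y\|^2/2,\theta;z)\big].$$

Its norm is at most $\hat G$. Let $\bar v(w)$ and $\mathcal H(w)$ be the sample means of $v(w;z)$ and $\|v(w;z)\|^2$.

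Consider the unprojected recursion $w_{t+1}=w_t-\alpha g_t$ with $w_0=0$. Let $T_\Omega$ be the first $t$ with $w_t\notin\Omega$. We use only the following properties of the estimator, with $\delta=n^{-40}$, for $t<T_\Omega$:

$$\begin{aligned}
\|\mathbb E_tg_t-\bar v(w_t)\|&\le\delta,&\quad\big|\mathbb E_t\|g_t\|^2-\omega\mathcal H(w_t)\big|&\le\delta\omega,\\
\mathbb E_t\big[\|\Pi g_t\|^2+\langle y_t,g_t\rangle^2\big]&\le\delta\omega,&\mathbb E_t\|g_t\|^4&\le\delta\omega^3.
\end{aligned}\tag{6.6}$$

They are verified in Section 6.3.

**Lemma 6.2.** *Suppose $X_{t+1}=(1-\rho_t)X_t+\rho_tY_t+\nu_t$, where $\rho_t\in[0,1]$ and all partial sums $\Sigma_t=\sum_{t'<t}\nu_{t'}$ have norm at most $\iota$. Let $X^0$ solve the recursion with the same $X_0,\rho_t,Y_t$ and with $\nu_t=0$. Then $\|X_t-X^0_t\|\le2\iota$.*

**Proof.** The sequence $Z_t=X_t-X^0_t-\Sigma_t$ satisfies $Z_0=0$ and $Z_{t+1}=(1-\rho_t)Z_t-\rho_t\Sigma_t$. Hence $\|Z_t\|\le\iota$. ∎

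**Proposition 6.3.** *Under (6.6), with probability $1-o(1)$, every $t\le T$ satisfies $w_t\in\Omega$ and $x_t(V_U)\ge-1$. On the same event, $x_t(V_U)\ge0.95\epsilon N$ for $T/10\le t\le T$.*

**Proof.** Put $r_t=\|y_t\|^2/2$. We have the exact identity

$$r_{t+1}=r_t-\alpha\langle y_t,g_t\rangle+\frac{\alpha^2}2\big(\|g_t\|^2-\|\Pi g_t\|^2\big).$$

For $t<T_\Omega$, define errors $\nu_t=(\nu^r_t,\nu^\theta_t)$ by

$$\begin{aligned}
r_{t+1}&=r_t-2\alpha(\partial_r\Phi)\,r_t+\frac{\alpha\mathcal H(w_t)}{2\Gamma^2}+\nu^r_t,\\
\theta_{t+1}&=\theta_t-\alpha\Pi\bar v(w_t)+\nu^\theta_t.
\end{aligned}\tag{6.7}$$

Here $\partial_r\Phi$ is evaluated at $(r_t,\theta_t)$ and does not depend on $z$. Set $\nu_t=0$ for $t\ge T_\Omega$.

By (6.6) and $\alpha\omega\le1$, the conditional mean of $\nu_t$ has norm at most $\alpha\delta(\sqrt{8B}+2)$. Its conditional variance is at most $3\alpha^2\delta\omega+\alpha^4\delta\omega^3/2\le4\alpha\delta$. The means contribute at most $P\delta(\sqrt{8B}+2)\le\iota/2$ to any partial sum. By Doob's inequality, the martingale part ever exceeds $\iota/2$ with probability at most $16P\delta/\iota^2=o(1)$.

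We may therefore assume that all partial sums of $\nu_t$ have norm at most $\iota$. The rest of the proof is deterministic and concerns $t\le\min\{T,T_\Omega\}$.

*Step 1: $a$ stays small.* Apply Lemma 6.2 with $\rho_t=\alpha\Lambda\le1$ and $Y_t=\Gamma\bar\zeta\cos(a_t/\lambda)b(\xi_t)/\Lambda$. By (6.2) and (6.3),

$$|a_t|\le n^{-1/3}\Gamma/\Lambda.\tag{6.8}$$

*Step 2: $\xi$ reveals the time and the set $U$.* Apply Lemma 6.2 with $\rho_t=\alpha/P=1/T$. The input satisfies $\|Y_t-\bar e\|\le P\Gamma\lambda n^5\le n^{-6}$. Thus

$$\|\xi_t-c_t\bar e\|\le n^{-4},\qquad\text{where }c_t=1-(1-1/T)^t\le3/4.$$

In particular, $\|\xi_t\|\le2$.

Suppose $\alpha t\ge1$, so that $c_t\ge1/(2P)$. Every point $\xi$ averaged in the convolution defining $b(\xi_t)$ is within $2n^{-4}$ of $c_t\bar e$ in each coordinate. Its coordinate sum $c$ is therefore within $4n^{-3}$ of $c_t$. The derivative of $\sigma$ with respect to $c$ is at most $5P$ on this range, so $|\sigma(\xi)-\alpha t|<1$.

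For $i\in[N]$, we have $\bar e_i=0$ if $i\in U$ and $\bar e_i\ge1/n$ otherwise. Since $c/(2n)\ge n^{-3}/5$, it follows that $Q(\xi)=U$. Consequently, whenever $\alpha t$ is at distance at least $1$ from both ends of its slot,

$$b(\xi_t)^2=4\,l(\alpha t,U).\tag{6.9}$$

*Step 3: $r$ follows the schedule.* Let $t<T_\Omega$. By (6.8), $|a_t|/\lambda\le n^{-2}$. Hence every example satisfies

$$|\partial_a\Phi|/\Gamma=b(\xi_t)+O(n^{-1/3}).$$

The other components of $v(w_t;z)$ have total squared norm $O(B)$. Since $\Gamma\ge B$, we obtain $\mathcal H(w_t)/\Gamma^2=b(\xi_t)^2+o(1)$.

The first recursion in (6.7) thus has the form of Lemma 6.2, with

$$\rho_t=2\alpha\,\partial_r\Phi\ge2\alpha,\qquad Y_t=\frac{\mathcal H(w_t)}{4\Gamma^2\partial_r\Phi}=\frac{b(\xi_t)^2}4+o(1).$$

By (6.3), $r_t\le2B+2$ for all $t\le\min\{T,T_\Omega\}$, so $\|y_t\|^2\le8B$.

Call a step *settled* if its time is at least $\sqrt B$ after the start of its slot and at least $1$ before the end. At a settled step, (6.9) gives

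$$|r_t-l(\alpha t,U)|\le(2B+2)e^{-2(\sqrt B-2)}+o(1)\le1/4.\tag{6.10}$$

In each slot, the fraction of steps that are not settled is $O(B^{-3/2})$.

*Step 4: $q$ holds the current address.* Apply Lemma 6.2 to $q$, with

$$\rho=\alpha B^{-5},\qquad Y_t=\pi_t-B^{-3}\sum_j\pi'_{t,j}\mathbf 1_{A_j}.$$

This gives $\|q_t\|\le2$ and, for every $j$,

$$q_t(A_j)=\sum_{t'<t}\rho(1-\rho)^{t-1-t'}\,\pi_{t'}(A_j)+O(B^{-2}).\tag{6.11}$$

Up to a common additive term, the exponents in $\Phi_2$ are $-B(l-r)^2-q_l$. By (6.10), at a settled step the weight of the current label is at least $1-2Be^{4-B/2}$. Therefore the average of $\pi_{t'}(A_j)$ over a complete round assigned to $j'$ is

$$|A_j\cap A_{j'}|/B+O(B^{-3/2}).$$

Within a round, the weights in (6.11) differ by a factor $1+O(B^{-2})$. The unfinished round has total weight $O(B^{-2})$. Let $\beta_{t,j'}$ be the total weight in (6.11) of the steps assigned to $j'$, so that $\sum_{j'}\beta_{t,j'}\le1$. Then

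$$q_t(A_j)=\sum_{j'\in V_U}\beta_{t,j'}\frac{|A_j\cap A_{j'}|}B+o(\epsilon).$$

Put $h_{t,j}=q_t(A_j)-1+\epsilon$. Distinct addresses share at most $B-1$ elements, and $1/B=4\epsilon$. Hence

$$\epsilon-(1-\beta_{t,j})-o(\epsilon)\le h_{t,j}\le\epsilon-4\epsilon(1-\beta_{t,j})+o(\epsilon).$$

In the second half of a phase assigned to $j$, we have $\beta_{t,j}\ge1-2e^{-B^3/2}$. We conclude that:

- (i) $h_{t,j}\le1.01\epsilon$ for all $j$.
- (ii) $h_{t,j}\le-2\epsilon$ for $j\notin V_U$.
- (iii) In the second half of a phase assigned to $j$, we have $h_{t,j}\ge0.99\epsilon$, and $h_{t,j'}\le-2\epsilon$ for all $j'\ne j$.

*Step 5: $x$ becomes the codeword.* Let $x^0_{t,j}=\alpha B^{-8}\sum_{t'<t}\pi'_{t',j}$. This sequence is nonnegative and nondecreasing, and $|x_{t,j}-x^0_{t,j}|\le\iota$. Also,

$$\pi'_{t,j}\le\exp\big(n(h_{t,j}-x_{t,j})\big).$$

If $j\notin V_U$, then (ii) gives $x^0_{t,j}\le Pe^{-n\epsilon}\le\iota$, so $|x_{t,j}|\le2\iota$.

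If $j\in V_U$, then (i) gives $\pi'_{t,j}\le e^{-0.01n\epsilon}$ once $x^0_{t,j}\ge1.03\epsilon$. A single step adds only $o(\epsilon)$, so $-\iota\le x_{t,j}\le1.05\epsilon$ throughout. For $Q\ne U$, it follows that

$$x_t(V_Q)\le1.05\epsilon N/2+2\iota N\le0.6\epsilon N.$$

We have now checked every constraint of $\Omega$ for all $t\le\min\{T,T_\Omega\}$. Therefore $T_\Omega>T$.

Finally, consider the second half of a phase assigned to $j$. As long as $x^0_{t,j}\le0.98\epsilon$, property (iii) shows that the $j$th exponent in $\Phi_3$ is nonnegative and that all the others are at most $-n\epsilon$. Then $\pi'_{t,j}\ge1/3$. This cannot persist for the whole half-phase, because it would give

$$x^0_{t,j}\ge B^{-8}(B^8/2-2\alpha)/3>\epsilon.$$

So $x_{t,j}\ge0.95\epsilon$ from the end of that phase onward. The first $N$ phases cover $V_U$ and end at time $P/10$. Also, $x_t(V_U)\ge-\iota N\ge-1$ at all times. ∎

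### 6.3 Verification of the Moment Conditions

**Lemma 6.4.** *Both methods of Definition 3.1, run on $\hat f$, satisfy (6.6).*

**Proof.** *Zeroth-order SGD.* Fix $w\in\Omega$ and $z\in S$, and write $v=v(w;z)$ and $u_y=u-\Pi u$. Since $d\ge n^{300}$, with probability at least $1-d^{-16}$,

$$\|\Pi u\|\le d^{1/8},\qquad|\langle y,u\rangle|\le d^{1/8},\qquad\big|\|u_y\|^2-(d-p)\big|\le d^{5/8}.$$

On this event, $\hat\mu\sqrt d\le\Gamma$ implies $\hat\mu\|\Pi u\|\le\iota$ and $\|y\pm\hat\mu u_y\|\le3\Gamma$. Lemma 6.1 then gives

$$\hat f(w\pm\hat\mu u;z)=\Phi\big(\|y\|^2/2+e\pm\hat\mu\langle y,u\rangle,\ \theta\pm\hat\mu\Pi u;z\big),$$

where $e=\hat\mu^2(\|u_y\|^2-d+p)/2$ satisfies $|e|\le n^2d^{-3/8}$.

Let $\Delta=s-\langle v,u\rangle$, where $s$ is the finite difference of $\hat f$. By the smoothness of $\Phi$, on this event

$$|\Delta|\le n^{18}\big(|e|+2\hat\mu d^{1/8}\big)\,2d^{1/8}\le n^{21}d^{-1/4}.$$

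Off the event, $|\Delta|\le3M\|u\|$. Hölder's inequality therefore gives

$$\|\Delta\|_{L^8}\le n^{22}d^{-1/4}\le n^{-53},\qquad\|s\|_{L^8}\lesssim n^2.\tag{6.12}$$

Write $g_t=g^0+g^1$, where $g^0$ averages the vectors $\langle v,u\rangle u$ and $g^1$ averages the vectors $\Delta u$. We have $\mathbb E_tg^0=\bar v$, and $\|\mathbb E[\Delta u]\|\le\|\Delta\|_{L^2}$ by Bessel's inequality. This proves the first condition.

Given the sampled examples, the $mK$ summands are independent. Moreover, $\mathbb E\|\langle v,u\rangle u-v\|^2=(d+1)\|v\|^2$. Hence

$$\mathbb E_t\|g^0\|^2=\omega\mathcal H+O(\hat G^2),\qquad\mathbb E_t\|g^1\|^2\lesssim\omega n^{-106}.$$

The Cauchy–Schwarz inequality now gives the second condition.

By (6.12) and Jensen's inequality, the component of $g_t$ along any fixed unit vector has second moment $O(n^4)$. The left side of the third condition is thus $O((p+B)n^4)$.

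For independent centered vectors,

$$\mathbb E\Big\|\sum_jX_j\Big\|^4\le3\Big(\sum_j\mathbb E\|X_j\|^2\Big)^2+\sum_j\mathbb E\|X_j\|^4.$$

Since $\mathbb E\|su\|^4\lesssim n^8d^2$, we get $\mathbb E_t\|g_t\|^4\lesssim n^8\omega^2$. This proves the fourth condition.

*Random-$k$ SGD.* Here $\hat\mu=0$, so Lemma 6.1 gives $\nabla\hat f=v$ on $\Omega$ for every $z\in S$. The first two conditions therefore hold with no error.

Write $v=(\partial_r\Phi)w+v'$, where $v'$ lies in the range of $\Pi$ and $\|v'\|\le\hat G+2\hat D\le n^2$. By (6.4), both $\|v'\|_\infty$ and $\|\Pi w\|_\infty$ are at most $n^3/\sqrt d$.

A selected standard coordinate of $w$ is replaced by a convex combination of itself and the corresponding coordinate of $-v'/\partial_r\Phi$. The weight of the latter is $\alpha\omega\,\partial_r\Phi\le1$. By induction, $\|w_t\|_\infty\le n^3/\sqrt d$ for $t<T_\Omega$.

Hence $\|y_t\|_\infty\le2n^3/\sqrt d$ and $\|v\|_\infty\le3n^3/\sqrt d$. It follows that, surely,

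$$\|g_t\|^2\le9n^6\omega,\qquad\|g_t\|_1\le3n^3\sqrt d,\qquad|\langle y_t,g_t\rangle|\le6n^6,\qquad\|\Pi g_t\|\le3n^4.$$

These bounds imply the last two conditions. ∎

**Remark 6.5.** Zeng and Lei (2026) use forward differences. On $\hat f$, these differ from central differences by at most $n^{18}\hat\mu\|u\|^2/2$. So (6.12), and with it Theorem 4.1, also holds for their estimator when $\mu$ is sufficiently small.

### 6.4 Proof of Theorem 4.1

By Lemma 6.4, with probability at least $0.9$, both (6.2) and the conclusion of Proposition 6.3 hold. The unprojected iterates then stay in the ball of radius $\hat D$, so they equal the projected ones.

Let $w$ be the average or the last iterate. Then $w\in\Omega$ and $x(V_U)\ge0.8\epsilon N$. For each $i\in U$, this gives $\mathrm{dist}(x,\mathcal K_i)\ge\chi$, and hence $\psi(x;i)\ge\chi/2$. The term $M\psi$ therefore contributes at least

$$\frac{|U|}{100n}\cdot\frac{M\chi}2\gtrsim\frac{MN^{3/2}}{nB}\tag{6.13}$$

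to the population risk at $w$. It contributes nothing to the empirical risk at $w$, and nothing to the population risk at $0$.

It remains to control $\bar\phi$, which equals $\phi$ on $\Omega$. The function $\phi$ is nondecreasing in $\|y\|$. Integrating Lemma 6.1(a) along the segment from $0$ to $\theta$ thus gives $\phi(w;z)\ge\phi(0;z)-6$. Also, the terms of $\phi$ that depend on $z$ are bounded by $1$ in absolute value on $\Omega$.

These corrections are negligible, because (6.13) tends to infinity when $N\ge n^{3/4}$. Undoing the scaling (6.1), both quantities in the theorem are at least a constant times

$$\frac Nn\cdot\frac{GR\sqrt N}B\asymp\frac Nn\min\Big\{GD,\;\frac{\eta G^2\sqrt{\omega T}}{B^{11/2}}\Big\},$$

where we used $\alpha\Gamma=\sqrt{P/(\omega T)}$.

Finally, the smoothness of $f$ is $\alpha/\eta$ times that of $\hat f$. Hence $\eta L\le\alpha n^{18}\le n^{18}/\omega$. ∎

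## 7 Proofs on Upper Bounds and Applications

We use the standard estimate for projected SGD. If $\mathbb E_t\|g_t\|^2\le V$ and $\|\mathbb E_tg_t-\nabla\widetilde F_S(w_t)\|\le\beta$, then

$$\mathbb E[F_S(\bar w)-F_S(w^*)]\le\frac{D^2}{2\eta T}+\frac{\eta V}2+2D\beta+G\mu\sqrt d.\tag{7.1}$$

It follows by expanding $\|w_t-\eta g_t-w^*\|^2$, using convexity, and summing over $t$.

### 7.1 Unbiased Estimators

**Proof of Theorem 4.2.** Both methods have $\beta=0$ and $V\lesssim\omega G^2$. For Zeroth-order SGD, this follows from (3.1), which gives $\mathbb E[s^2\|u\|^2]\lesssim dG^2$.

Run the method on neighboring samples with the same randomness, and let $\Delta_t^2=\mathbb E\|w_t-w'_t\|^2$. The map $\nabla\widetilde F_S$ is monotone, and $\|\nabla\widetilde F_S-\nabla\widetilde F_{S'}\|\le2G/n$. Hence

$$\Delta_{t+1}^2\le\Delta_t^2+4\eta G\Delta_t/n+4\eta^2V.$$

Summing and solving for the maximum gives $\max_t\Delta_t\lesssim\eta GT/n+\eta G\sqrt{\omega T}$. The method is $G\max_t\Delta_t$-uniformly stable, so (7.1) yields

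$$\mathcal R\lesssim\frac{D^2}{\eta T}+\eta G^2\sqrt{\omega T}+\eta\omega G^2+\frac{\eta G^2T}n+G\mu\sqrt d.$$

Under the hypotheses, each of the last three terms is at most the second. Since also $\mathcal R\le2GD$, the upper bound follows.

For the lower bound, apply Theorem 4.1 with $N=\lfloor n/(10B^{10})\rfloor$. The excess risk is nonnegative and $F(w^*)\le F(0)$, so

$$\mathcal R\gtrsim B^{-16}\min\{GD,\eta G^2\sqrt{\omega T}\}.$$

Next, take a linear loss of slope $\gamma=\min\{G,c'D/(\eta T)\}$ that does not depend on $z$. The same type of recursion, applied to $\mathbb E\|w_t\|^2$, gives

$$\mathbb E\|w_t\|\lesssim\eta\gamma(T+\sqrt{\omega T})\le2\eta\gamma T.$$

For a small constant $c'$, we get $\mathbb E\|\bar w\|\le D/2$. The expected excess risk is then at least $\gamma D/2\gtrsim\min\{GD,D^2/(\eta T)\}$. Taking the larger of the two lower bounds completes the proof. ∎

### 7.2 One-bit Zeroth-order SGD

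Let $\mathsf N$ be the standard Gaussian measure on $\mathbb R^d$, and let $\|\cdot\|_{L^2}$ be the norm of $L^2(\mathsf N)$. We again use Bessel's inequality, $\|\mathbb E[h(u)u]\|\le\|h\|_{L^2}$.

**Lemma 7.1.** *Let $\varphi,\varphi'$ be probability densities with respect to $\mathsf N$, with values in $[1/2,3/2]$. Their quadratic Wasserstein distance satisfies*

$$W_2^2(\varphi\mathsf N,\varphi'\mathsf N)\le8\|\varphi-\varphi'\|_{L^2}^2.$$

**Proof.** Peyre (2018) proves that, for probability measures $\nu$ and $\nu'$,

$$W_2(\nu,\nu')\le2\sup\Big\{\Big|\int h\,d(\nu-\nu')\Big|:\int\|\nabla h\|^2d\nu\le1\Big\}.$$

For $\nu=\varphi\mathsf N$, the Gaussian Poincaré inequality and $\varphi\ge1/2$ show that every admissible $h$ has $\mathrm{Var}_{\mathsf N}(h)\le2$. The claim follows from the Cauchy–Schwarz inequality, since $\varphi-\varphi'$ has mean zero. ∎

The next lemma gives co-coercivity of the finite difference as a function of $u$, even for nonsmooth losses.

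**Lemma 7.2.** *For a convex $G$-Lipschitz function $f$ and all $w,w'$,*

$$\|s(w,\cdot)-s(w',\cdot)\|_{L^2}^2\le L_\mu\langle\nabla\tilde f(w)-\nabla\tilde f(w'),w-w'\rangle.$$

**Proof.** Let $h(u)=(f(w+\mu u)-f(w'+\mu u))/\mu$. The function $s(w,\cdot)-s(w',\cdot)$ is the odd part of $h$, so its squared norm is at most $\mathrm{Var}(h)$. The Clark–Ocone formula and the Itô isometry give

$$\mathrm{Var}(h)=\int_0^1\mathbb E_u\big\|\mathbb E_{u'}\nabla h(\sqrt t\,u+\sqrt{1-t}\,u')\big\|^2dt,$$

where $u$ and $u'$ are independent standard Gaussian vectors.

Let $f_\kappa$ be the Gaussian smoothing of $f$ at scale $\kappa=\mu\sqrt{1-t}$. The inner expectation equals

$$Z=\nabla f_\kappa(w+\mu\sqrt t\,u)-\nabla f_\kappa(w'+\mu\sqrt t\,u).$$

The function $f_\kappa$ is convex and $G/\kappa$-smooth (Duchi et al., 2012). Co-coercivity of its gradient gives $\|Z\|^2\le(G/\kappa)\langle Z,w-w'\rangle$.

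Now use $\mathbb E_uZ=\nabla\tilde f(w)-\nabla\tilde f(w')$ and $\int_0^1(1-t)^{-1/2}dt=2$. If $f$ is $L$-smooth, the same argument applies with $L$ in place of $G/\kappa$. ∎

**Proof of Theorem 4.5.** Let $s_{w,S}(u)$ and $c_{w,S}(u)$ be the sample means of $s(w,u;z)$ and $\mathrm{clip}(s(w,u;z))$. By (3.1),

$$\mathbb E(|s|-\tau)_+^2\le4G^2e^{-\tau^2/(2G^2)}=G^2/n^2.$$

Hence

$$\|c_{w,S}-s_{w,S}\|_{L^2}\le G/n.\tag{7.2}$$

Given $w_t=w$ and $u$, the sign in Definition 3.2 is positive with probability $\frac12+c_{w,S}(u)/(4\tau)$. Since $c_{w,S}$ is odd, the vector $g_t/(2\tau)$ has density

$$1+\frac{c_{w,S}}{2\tau}\in\Big[\frac12,\frac32\Big]$$

with respect to $\mathsf N$. In particular, $\mathbb E_tg_t=\mathbb E[c_{w,S}(u)u]$.

Consider states $w,w'$ and neighboring samples $S,S'$. Write

$$c_{w,S}-c_{w',S'}=h+e,\qquad h=s_{w,S}-s_{w',S}.$$

By (3.1) and (7.2), $\|e\|_{L^2}\le4G/n$. Lemma 7.1 gives a coupling of the two estimators with $\mathbb E\|g-g'\|^2\le8\|h+e\|_{L^2}^2$. Separating the mean and the variance, we obtain

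$$\mathbb E\|w-w'-\eta(g-g')\|^2\le\big\|w-w'-\eta\mathbb E[(h+e)u]\big\|^2+8\eta^2\|h+e\|_{L^2}^2.$$

By the triangle inequality in $\mathbb R^d\oplus L^2(\mathsf N)$, the square root of the right side is at most

$$\Big(\big\|w-w'-\eta\mathbb E[hu]\big\|^2+8\eta^2\|h\|_{L^2}^2\Big)^{1/2}+3\eta\|e\|_{L^2}.$$

Put $I=\langle\mathbb E[hu],w-w'\rangle$. Lemma 7.2, applied to $F_S$, gives $\|h\|_{L^2}^2\le L_\mu I$. The expression in parentheses is therefore at most

$$\|w-w'\|^2-\eta(2-9\eta L_\mu)I\le\|w-w'\|^2.$$

Use an optimal coupling at every step. Such couplings can be chosen measurably (Villani, 2009, Corollary 5.22). Projection is nonexpansive, so Minkowski's inequality gives

$$\big(\mathbb E\|w_{t+1}-w'_{t+1}\|^2\big)^{1/2}\le\big(\mathbb E\|w_t-w'_t\|^2\big)^{1/2}+12\eta G/n.$$

Thus $\mathbb E\|\bar w-\bar w'\|\le12\eta GT/n$, which proves the stability bound. The risk bound follows from (7.1), with $V=4\tau^2d$ and, by (7.2), $\beta=G/n$. ∎

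### 7.3 Applications

**Proof of Corollary 5.1.** Apply Theorem 4.1 with $\omega=d$, taking $N=\lfloor n/(10B^{10})\rfloor$ in (a) and $N=n$ in (b). In these two cases $\eta GT$ equals $D\sqrt n$ and $DB^{11}\sqrt{10n}$ respectively, so (4.2) holds.

In both cases, $\eta dG\le DB/\sqrt n\le D$ and $\eta G/\mu\le B/\sqrt d\le1/9$. Each of the terms

$$\frac{D^2}{\eta T},\qquad\eta d\tau^2,\qquad\frac{\eta G^2T}n,\qquad G\mu\sqrt d$$

is $\widetilde O(GD/\sqrt n)$. The claims about the optimization error and the one-bit method follow from (7.1) and Theorem 4.5.

Since $\eta L\le2$, SGD is $2\eta G^2T/n$-uniformly stable (Hardt et al., 2016). Together with (7.1), this gives the claim about SGD. ∎

**Proof of Corollary 5.2.** We have $\eta\le\mu/(9G)$, so Theorem 4.5 applies. Every term of its bound is $O(\tau D/\sqrt n)$. ∎

**Proof of Corollary 5.3.** The AM–GM inequality gives $\mathcal R_0\ge GD(\omega/T)^{1/4}$. The admissible choice $\eta=D/(G\omega^{1/4}T^{3/4})$, with $\mu$ small enough, attains this within a factor $2$. Now apply Theorem 4.2. ∎

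## 8 Conclusions

An unbiased gradient estimator for a smooth convex loss can overfit even when its mean update is nonexpansive. For Zeroth-order SGD and Random-$k$ SGD, the data-dependent size of the noise can create excess risk of order $\eta\sqrt{\omega T}$, and this is tight up to logarithms. One-bit rounding fixes the size of the zeroth-order noise. At the cost of a small bias, it restores the stability bound of SGD without any smoothness assumption.

Three questions remain open. The first is whether the same overfitting occurs in dimension nearly linear in $n$. The second is the smallest smoothness parameter at which it occurs, since our construction uses $\eta\omega L=\mathrm{poly}(n)$. The third is the exact worst-case risk for $T<\omega n$.

## References

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

A. Azzalini. A class of distributions which includes the normal ones. *Scandinavian Journal of Statistics*, 12:171–178, 1985.

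R. Bassily, V. Feldman, C. Guzmán, and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2:499–526, 2002.

T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. *AISTATS*, 2024.

J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22(2):674–701, 2012.

J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 61(5):2788–2806, 2015.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

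M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

X. Liu, H. Zhang, B. Gu, and H. Chen. General stability analysis for zeroth-order optimization algorithms. *ICLR*, 2024.

S. Livingstone and G. Zanella. The Barker proposal: Combining robustness and efficiency in gradient-based MCMC. *Journal of the Royal Statistical Society B*, 84(2):496–523, 2022.

R. Livni. The sample complexity of gradient descent in stochastic convex optimization. *NeurIPS*, 2024.

S. Malladi, T. Gao, E. Nichani, A. Damian, J. D. Lee, D. Chen, and S. Arora. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17(2):527–566, 2017.

K. Nikolakakis, F. Haddadpour, D. Kalogerias, and A. Karbasi. Black-box generalization: Stability of zeroth-order learning. *NeurIPS*, 2022.

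R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: Control, Optimisation and Calculus of Variations*, 24(4):1489–1501, 2018.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 11:2635–2670, 2010.

O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *JMLR*, 18(52):1–11, 2017.

J. Shin and S. Park. Uniform stability and generalization error of GD and SGD on fixed-point parameters. arXiv:2606.06934, 2026.

*Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body.* Preprint, arXiv:2612.49284.

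S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.

C. Villani. *Optimal Transport: Old and New.* Springer, 2009.

J. Wangni, J. Wang, J. Liu, and T. Zhang. Gradient sparsification for communication-efficient distributed optimization. *NeurIPS*, 2018.

S. Zeng and Y. Lei. Stochastic gradient methods: Bias, stability and generalization. *JMLR*, 27:1–55, 2026.

S. Zeng, Y. Lei, and Y. Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.
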